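\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ut}{\underline{\tau}}
\newcommand{\ot}{\bar{\tau}}
\newcommand{\up}{\underline{p}}
\newcommand{\op}{\bar{p}}

\title{An Integral Law for Linear Time-Invariant Sampled-Data Tracking Through Partially Known Actuator Lags}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{How accurately can a disturbed system follow an unknown trajectory when its output is sampled with period $h$ and its actuator is only partially known? We study this question for chains of $n\ge2$ integrators under linear time-invariant (LTI) error feedback, without measurement noise or saturation. The actuator is a cascade of first-order lags whose gain and time constants are fixed but known only to lie in given intervals. Let $\rho(\omega)$ be the ratio of the largest to the smallest value of the actuator transfer function at the real point $\omega$. For a required phase margin $\phi\in[0,\pi/2]$, put $\alpha=2-2\phi/\pi$ and $\omega_*=\int_0^{1/h}\rho(\omega)^{-1/\alpha}d\omega$. For exogenous signals whose $N$-th derivative is bounded by one, $2\le N\le n+1$, we prove that every LTI controller with this margin has worst-case error at least $c\,\omega_*^{-N}$. If the phase uncertainty of the actuator plus $2\phi$ stays a fixed amount below a full turn, we construct a controller with error at most $C\omega_*^{-N}$. The constants do not depend on $h$ or on the intervals. For $\phi=0$, the full-turn threshold is sharp, and below it $\omega_*$ is also the order of the largest nonlinear growth rate that LTI feedback can stabilize. For the altitude and attitude of a quadrotor linearized at hover, the law gives the optimal order of accuracy for every level of knowledge of the rotors.}
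\end{abstract}

\section{Introduction}
Extended high-gain observers (EHGOs) estimate a lumped disturbance so that it can be canceled. With continuous measurements and ideal actuators, the remaining error can be made as small as desired~\cite{FK}. Boss and Srivastava~\cite{BS} met two obstacles to this on a multi-rotor. The sampling rate limits the observer gain, and at the usable gains the observer is already as fast as the rotors. They found that the observer needs a rotor model, and their simulations indicated that a time constant correct within a factor of two is enough. Their stability analysis is in continuous time and uses the exact time constant. This leaves open how much a partially accurate actuator model is worth: for a given sampling period and given bounds on the actuator, what accuracy can the best controller guarantee?

Most work on this issue fixes the controller structure. Robustness to fast unmodeled actuators is known for high-gain observers~\cite{MK}. Stability conditions for disturbance observers are available under unknown relative degree~\cite{JJS} and under fast sampling with large parametric uncertainty~\cite{Park}. Recent quadrotor designs combine a rotor model with numerically selected gains~\cite{Dao}. For a double integrator with an ideal actuator and a Lipschitz disturbance, the best accuracy has order $h^3$~\cite{Zapf}.

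Limits that hold for all LTI controllers go back to Bode~\cite{Bode}, and Zames~\cite{Zames} showed that plant uncertainty tightens them. Bode's ideal characteristic gives design rules for an uncertain gain~\cite{Astrom}. Quantitative feedback theory shapes the loop graphically around the frequency responses of a given plant family~\cite{HS}. Robust stabilization with one uncertain gain, and some related one-parameter problems, are solved exactly by conformal mapping~\cite{Tan,KT}, and rank-one uncertainty leads to an infinite-dimensional convex program~\cite{RM}. Uncertainty that changes shape with frequency is harder, as the work on delay margins shows~\cite{MM,RKL}. Uncertain time constants are of this kind, and they enter the sampled plant nonlinearly. We know of no published result that determines the order of the optimal error in terms of their ranges and the sampling period.

In this paper, we show that this order is given by one integral. If the actuator gain lies in $[1,K]$, its time constants lie in $[\ut_i,\ot_i]$, and a phase margin $\phi\in[0,\pi/2]$ is required, define
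\begin{equation}\label{eq:law}
\omega_*=\int_0^{1/h}\rho(\omega)^{-1/\alpha}\,d\omega,\qquad
\rho(\omega)=K\prod_{i=1}^m\frac{1+\ot_i\omega}{1+\ut_i\omega},\qquad
\alpha=2-\frac{2\phi}{\pi}.
\end{equation}
An exactly known actuator gives $\omega_*=1/h$. Otherwise, each frequency up to $1/h$ is discounted by the uncertainty at that frequency.

We make three contributions. First, we prove that $\omega_*$ limits the bandwidth of every robustly stabilizing LTI controller with phase margin $\phi$, and hence bounds its worst-case error from below. The controller may be unstable, may have any order, and may couple several channels. The proof applies the length--area method~\cite{Ahlfors} to the level curves of the loop gain.

Second, we construct a controller that attains this bound up to a constant factor, between samples as well as at them. The construction requires the actuator phase to be known within $2\pi-2\phi-\delta$ for some $\delta>0$. For up to three lags and $\phi<\pi/4$, this holds whatever the intervals are. For $\phi=0$, we show that the law can fail once the phase uncertainty exceeds $2\pi$.

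Third, under the same phase condition with $\phi=0$, we show that $\omega_*$ is the order of the largest growth rate of an unknown nonlinearity that LTI sampled-data feedback can stabilize. This is an LTI counterpart, with an uncertain actuator, of the limits on the capability of feedback surveyed in~\cite{Guo}.

Throughout, the actuator parameters are constant, one output is measured in each channel, and there is no noise or saturation. The results determine orders of magnitude and not sharp constants.

Section~\ref{sec:dyn} describes the system, and Section~\ref{sec:design} constructs the controller. Section~\ref{sec:analysis} states the main results, which Section~\ref{sec:app} applies to a multi-rotor. Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\begin{table}[t]
\centering
\caption{List of Symbols}
\begin{tabular}{cl}
\hline
$n,\ m,\ r$ & Numbers of integrators, lags, and channels\\
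$N$ & Order of the bounded derivative of the exogenous signal\\
$h,\ \phi$ & Sampling period and phase margin\\
$\theta\in\mathcal A$ & Actuator parameters and their range\\
$\rho,\ \Theta$ & Gain spread and phase spread of the actuator\\
$\omega_*,\ E_*$ & Bandwidth integral and optimal worst-case error\\
$\lambda,\ s$ & One-step delay and its bilinear transform\\
$P_\theta,\ G_c$ & Sampled plant and controller\\
$L_\theta,\ S_\theta$ & Loop gain and sensitivity\\
\hline
\end{tabular}
\end{table}

\section{System Dynamics}\label{sec:dyn}

\subsection{Channel and Actuator Dynamics}
Fix integers $n\ge2$, $m\ge1$, and $r\ge1$. The system consists of $r$ channels of the form
\begin{equation}\label{eq:plant}
y^{(n)}=a,\qquad \prod_{i=1}^m\Big(1+\tau_i\frac{d}{dt}\Big)a=k\,u,
\end{equation}
where $u$ is the command and $a$ is the actuator output. Each channel has its own unknown constant parameter
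\[
\theta=(k,\tau_1,\dots,\tau_m)\in\mathcal A=[1,K]\times\prod_{i=1}^m[\ut_i,\ot_i],\qquad 0\le\ut_i\le\ot_i<\infty .
\]
The lower gain bound is normalized to one. A lag with $\ut_i=\ot_i$ is known exactly, and a lag with $\ut_i=0$ may be absent. We call $(1,\ot_1,\dots,\ot_m)$ the \emph{slowest actuator} and mark it by the subscript $0$.

\subsection{Reference, Disturbance, and Admissible Controllers}
The tracking error is $e=y-w\in\mathbb R^r$, and $|\cdot|$ denotes the maximum norm. The unknown signal $w$ is the reference minus the $n$-fold integral of any disturbance added to $y^{(n)}$. Fix $N$ with $2\le N\le n+1$. We take $w(t)=0$ for $t\le0$, require $w^{(N-1)}$ to be $1$-Lipschitz, and start the system at rest. For $n=2$ and $N=3$, this describes a target with bounded jerk and a disturbance force with bounded rate.

\begin{definition}[Admissible Controller]
An LTI controller is a real, causal, finite-dimensional discrete-time system $u=-G_c\,e$, driven by the samples $e_l=e(lh)$ and followed by a zero-order hold. It is admissible if the sampled closed loop is exponentially stable for all parameters in $\mathcal A$, and remains so when $G_c$ is replaced by $\ee^{j\beta}G_c$ with $|\beta|\le\phi$.
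\end{definition}

For $\phi=0$, admissibility is just robust stability. Let $E(G_c)$ be the supremum of $|e(t)|$ over all $t\ge0$, all $w$, and all parameters. Let $E_*$ be the infimum of $E(G_c)$ over admissible controllers. The following assumption is needed for the design but not for the impossibility results.

\begin{assumption}[Phase Spread]\label{as:phase}
For some $\delta\in(0,1]$,
\[
\Theta:=\sup_{0\le\omega\le1/h}\ \sum_{i=1}^m\big(\arctan\ot_i\omega-\arctan\ut_i\omega\big)\le2\pi-2\phi-\delta .
\]
\end{assumption}

Note that $\Theta\le m\pi/2$ for all intervals. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $n$, $m$, $r$, and, where Assumption~\ref{as:phase} is used, $\delta$. We write $x\asymp x'$ for $cx'\le x\le Cx'$.

\subsection{Sampled Dynamics}
Let $\lambda$ be the one-step delay and let
\[
s=\frac2h\,\frac{1-\lambda}{1+\lambda}.
\]
The disk $|\lambda|\le1$ corresponds to the half-plane $\re s\ge0$ together with $s=\infty$. We regard transfer functions as functions of either variable.

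The quantities $E_*/h^N$ and $h\omega_*$ do not depend on the unit of time. \emph{We therefore set $h=1$ in this subsection, in Section~\ref{sec:design}, and in Appendices~\ref{A:sampled}--\ref{A:nonlinear}.} Put $p_i=2\tanh(1/(2\tau_i))$, with $p_i=2$ if $\tau_i=0$. Since $1/x\le\coth x\le1+1/x$,
\begin{equation}\label{eq:ptau}
\tau_i\le1/p_i\le\tau_i+1/2 .
\end{equation}
As $\tau_i$ ranges over $[\ut_i,\ot_i]$, $p_i$ ranges over an interval $[\up_i,\op_i]$, where $\up_i$ corresponds to $\ot_i$.

\begin{lemma}[Sampled Model]\label{lem:sampled}
The transfer function of \eqref{eq:plant} from $u$ to the samples of $y$ is
\begin{equation}\label{eq:P}
P_\theta=\frac{k\,\lambda B_\tau(\lambda)}{(1-\lambda)^n}\prod_{i=1}^m\frac{1+s/2}{1+s/p_i}.
\end{equation}
Here $B_\tau$ is a polynomial of degree less than $n+m$. Its coefficients are nonnegative and continuous in $\tau$, $B_\tau(1)=1$, and $B_\tau(0)\ge b_0:=\frac13(n+m)^{-(n+m)}$. Moreover,
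\begin{equation}\label{eq:v}
a(t)=\sum_l v_l\,\Pi(t-l),\qquad v=k\prod_{i=1}^m\frac{1+s/2}{1+s/p_i}\,u,
\end{equation}
where $\Pi$ is a probability density on $[0,m+1]$ with $\sum_l\Pi(t-l)=1$.

For the channel $y^{(n)}=\gamma y^{(n-1)}+a$ with $0<\gamma\le1$, formula \eqref{eq:P} holds with one factor $1-\lambda$ replaced by $\gamma(1-\ee^\gamma\lambda)/(\ee^\gamma-1)$, and with a polynomial $B_\tau$ having the same properties.
\end{lemma}
\begin{proof}See Appendix~\ref{A:sampled}.\end{proof}

In both cases,
\begin{equation}\label{eq:ratio}
\frac{P_\theta}{P_0}=R_\theta\,\frac{B_\tau}{B_{\ot}},\qquad R_\theta(s)=k\prod_{i=1}^m\frac{1+s/\up_i}{1+s/p_i}.
\end{equation}
When all channels have the parameter $\theta$, we write $L_\theta=P_\theta G_c$ and $S_\theta=(I+L_\theta)^{-1}$.

Let $[x]_i$ be the point of $[\up_i,\op_i]$ nearest to $x$, and define
\begin{equation}\label{eq:rho0}
\rho_0(x)=K\prod_{i=1}^m\frac{[x]_i}{\up_i}=K\prod_{i=1}^m\frac{\max(1,x/\up_i)}{\max(1,x/\op_i)},\qquad W=\int_0^1\rho_0(x)^{-1/\alpha}dx .
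\end{equation}
The function $\rho_0$ is continuous and nondecreasing. By \eqref{eq:ptau}, $(1+\tau_ix)/2\le\max(1,x/p_i)\le1+\tau_ix$ for $0\le x\le1$. Hence $2^{-m}\rho\le\rho_0\le2^m\rho$ on $[0,1]$, and $W\asymp\omega_*$.

\section{Control Design}\label{sec:design}
The same scalar controller is used in every channel. It must give high gain with the slowest actuator, yet roll off before the sampling frequency with the fastest one. We start from Bode's ideal characteristic $s^{-\alpha}$, which has phase margin $\phi$ at every gain~\cite{Bode}. We then steepen it, using the phase lead that a faster actuator necessarily supplies.

\subsection{Gain and Phase of the Actuator}
The following inequality quantifies that lead.

\begin{lemma}[Gain--Phase Inequality]\label{lem:gp}
Let $\theta\in\mathcal A$ and $\omega>0$. Let $\nu\ge0$ be the sum of the principal arguments of the factors of $R_\theta(j\omega)$. Then
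\[
|R_\theta(j\omega)|\le6^m\rho_0\big(\omega\min(1,\nu)\big).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{A:lemmas}.\end{proof}

\subsection{Selecting the Design Band}
Let $\psi(x)=x\rho_0(x)^{-1/\alpha}$, so that $W=\int_0^1\psi(x)\,dx/x$. One frequency band carries a fixed fraction of this integral.

\begin{lemma}[Design Band]\label{lem:band}
There are $\Omega\in(0,1]$, $q>0$, and $\psi_0>0$ such that $\psi\ge\psi_0$ on $[\Omega\ee^{-2q},\Omega]$ and $W\le Cq\psi_0$.
\end{lemma}
\begin{proof}See Appendix~\ref{A:lemmas}.\end{proof}

Put $\Omega_1=\Omega\ee^{-q}$ and $\Omega_2=\Omega\ee^{-2q}$. Since $\psi(x)\le x$,
\begin{equation}\label{eq:band}
(1+q)\psi_0\le(1+q)\Omega_2\le\Omega_1 .
\end{equation}

\subsection{Output Feedback Control}
Fix $b=4+20\pi/\delta$, $A=6(n+m+1)$, and $D=15A/\delta$. For constants $0<\epsilon\le1$ and $0<\epsilon_1\le D^{-2}$, set
\[
\mu=\epsilon_1\epsilon(1+q)\psi_0,\qquad
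Y(s)=b+\log\frac{(s+\Omega)(s+\Omega_1)}{(s+3\Omega_1)^2},\qquad
U(s)=\left(\frac{\epsilon\psi_0Y(s)(1+s/\Omega)}{s+\mu}\right)^{\alpha},
\]
with the branches that are real for $s>0$. The controller is
\begin{equation}\label{eq:controller}
G_c=F(s)\,(1-\lambda)^n\prod_{i=1}^m\frac{1+s/\up_i}{1+s/2},\qquad
F(s)=U(s)\Big(\frac{s+\mu}{s}\Big)^{n+2}\frac{s+\mu}{s+A\mu}\cdot\frac{1+As/\Omega}{(1+s/\Omega)^{m+2}} .
\end{equation}
It cancels the lags of the slowest actuator and has double integral action. The factor $Y$ provides the additional roll-off between $\Omega_1$ and $\Omega$. The function $U$ is analytic in $\lambda$ on a neighborhood of the closed unit disk. To obtain a finite-dimensional controller, we replace $U$ by a Taylor polynomial in $\lambda$.

\section{Stability and Performance Analysis}\label{sec:analysis}
We first bound the error of the design, then show that no admissible controller improves on it by more than a constant factor. Afterwards we treat nonlinear uncertainty and the role of Assumption~\ref{as:phase}.

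\subsection{Stability Under Output Feedback}
\begin{theorem}[Stability and Accuracy of the Design]\label{thm:design}
Let Assumption~\ref{as:phase} hold. There are $\epsilon$ and $\epsilon_1$, depending only on $n$, $m$, and $\delta$, with the following property. If $U$ is replaced by its Taylor polynomial of sufficiently high degree, then \eqref{eq:controller} is admissible and $E(G_c)\le C\omega_*^{-N}$.
\end{theorem}
\begin{proof}See Appendix~\ref{A:design}.\end{proof}

The required degree may depend on $\mathcal A$, $h$, and $\phi$.

\subsection{A Limit for All Admissible Controllers}
Sampling gives every plant a zero at $s=2/h$, where the sensitivity equals the identity. The next theorem shows that robust stability imposes a comparable constraint all the way down to the frequency $\omega_*$.

\begin{theorem}[Bandwidth Limit]\label{thm:limit}
There are $C_0>0$ and $c_0\in(0,1)$, depending only on $n$, $m$, and $r$, such that the following holds for every $\mathcal A$, $h$, and $\phi\in[0,\pi/2]$. If $G_c$ is admissible and $C_0\omega_*\le\sigma\le c_0/h$, then every eigenvalue of $S_0$ at $s=\sigma$ has modulus at least $2/3$.
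\end{theorem}
\begin{proof}See Appendix~\ref{A:limit}.\end{proof}

\begin{theorem}[Optimal Tracking Accuracy]\label{thm:main}
For every $\mathcal A$, $h$, and $\phi\in[0,\pi/2]$, we have $E_*\ge c\,\omega_*^{-N}$. Every admissible controller already incurs such an error with the slowest actuator and $w(t)=w_0t^N/N!$, $t\ge0$, for some unit vector $w_0$. If Assumption~\ref{as:phase} holds, then
\[
E_*\asymp\left[\int_0^{1/h}\Big(K\prod_{i=1}^m\frac{1+\ot_i\omega}{1+\ut_i\omega}\Big)^{-1/\alpha}d\omega\right]^{-N}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{A:main}.\end{proof}

\subsection{State-Dependent Uncertainty}
Let $w=0$, and replace the first equation in \eqref{eq:plant} by
\begin{equation}\label{eq:nl}
y^{(n)}=a+f(t,y,\dots,y^{(n-1)}),\qquad |f(t,x_0,\dots,x_{n-1})|\le\sum_{i=0}^{n-1}\Lambda^{n-i}|x_i| .
\end{equation}
The unknown function $f$ is continuous and locally Lipschitz in the state, and it may couple the channels. The rate $\Lambda$ has the dimension of a frequency. Let $\Lambda_*$ be the supremum of the rates for which a single LTI controller makes the origin globally asymptotically stable for all such $f$ and all parameters in $\mathcal A$.

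\begin{theorem}[Largest Stabilizable Nonlinearity]\label{thm:nonlinear}
Let $\phi=0$. Then $\Lambda_*\le C\omega_*$. If Assumption~\ref{as:phase} holds, then $\Lambda_*\asymp\omega_*$, and the controller of Theorem~\ref{thm:design} attains this order.
\end{theorem}
\begin{proof}See Appendix~\ref{A:nonlinear}.\end{proof}

\subsection{Necessity of a Phase Condition}
\begin{theorem}[Sharpness of the Full Turn]\label{thm:sharp}
Let $\phi=0$ and $r=1$. Fix intervals with $\ut_i>0$ such that $\sum_i(\arctan\ot_i\omega-\arctan\ut_i\omega)>2\pi$ for some $\omega>0$. If $K=h^{-4}$ and $h\to0$, then $E_*\omega_*^N\to\infty$.
\end{theorem}
\begin{proof}See Appendix~\ref{A:sharp}.\end{proof}

Thus, for $\phi=0$, the number $2\pi$ in Assumption~\ref{as:phase} cannot be increased.

\section{Application to a Multi-rotor}\label{sec:app}

\subsection{Altitude and Attitude Near Hover}
Consider the model of~\cite{BS} with four rotors, and collect the altitude and the three Euler angles in a vector $x$. Linearization at hover gives $\ddot x=\mathcal Ma+d$. Here $a$ contains the deviations of the rotor speeds, each following its command through one lag, $d$ is the disturbance, and $\mathcal M$ is invertible. In the coordinates $\mathcal M^{-1}x$, this is the system of Section~\ref{sec:dyn} with $r=4$, $n=2$, and $m=1$. We take $N=3$ and measure errors and disturbances in these coordinates.

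\begin{corollary}[Value of a Rotor Model]\label{cor:rotor}
Let each rotor have gain in $[1,K]$ and time constant in $[\ut,\ot]$, and let $\phi<\pi/2$. For the linearized quadrotor under LTI feedback of the altitude and attitude errors,
\[
E_*\asymp h^3\left(K\,\frac{\ot+h}{\ut+h}\right)^{3/\alpha},
\]
with constants depending only on $\phi$.
\end{corollary}
\begin{proof}
Assumption~\ref{as:phase} holds with $\delta=1$. Since $\rho(\omega)$ is nondecreasing and $\rho(\omega)/\omega$ is decreasing, $h\omega\rho(1/h)\le\rho(\omega)\le\rho(1/h)$ for $\omega\le1/h$. Hence $1\le h\omega_*\rho(1/h)^{1/\alpha}\le\alpha/(\alpha-1)$. Apply Theorem~\ref{thm:main}.
\end{proof}

This gives both findings of~\cite{BS} a form that is independent of the observer structure. Suppose $K$ and $\ot>0$ are fixed and $h\to0$. If only the upper bound $\ot$ is known, the optimal error has order $h^{3/2}$ with no margin requirement, and order $h$ with a $45^\circ$ margin. If the time constant is known within a factor of two, the order $h^3$ is restored. Any other fixed factor restores it too, at the cost shown in the corollary.

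\begin{remark}
The lower bound extends to smooth nonlinear controllers on the nonlinear vehicle. Let $K=1$, $\ut>0$, and $\phi=0$. Suppose a time-invariant sampled-data controller uses only the samples of $x$, is continuously differentiable near a hover equilibrium, and makes that same equilibrium exponentially stable for all time constants. Then its linearization is admissible. On each finite interval, the response to a ramp disturbance of slope $\kappa$, divided by $\kappa$, converges to the linearized response as $\kappa\to0$. Theorem~\ref{thm:main} therefore gives $\liminf_{\kappa\downarrow0}\kappa^{-1}\sup_t|e(t)|\ge c\,\omega_*^{-3}$ for the slowest rotors and some ramp direction. This covers EHGO-based controllers of this kind, whatever their gains and internal rotor model.
\end{remark}

\subsection{Several Lags and Numerical Values}
A speed controller or an input filter can add further lags. Let $K=1$ and $\phi=0$, and let all lags lie in $[\ut,\ot]$ with $h\le\ot$. Then \eqref{eq:law} gives
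\[
\omega_*=\frac{\ut}{\ot h}+\frac{\ot-\ut}{\ot^2}\log\Big(1+\frac{\ot}{h}\Big)\quad(m=2),\qquad
\omega_*\asymp\frac1{\ot}+\frac1h\Big(\frac{\ut}{\ot}\Big)^{3/2}\quad(m=3).
\]
With three lags, for example, faster sampling improves the order of the error only after $h$ falls below $\ut^{3/2}\ot^{-1/2}$.

Table~\ref{tab:values} evaluates \eqref{eq:law} for intervals around the time constant $0.059$\,s measured in~\cite{BS}, where the sampling rate was $100$\,Hz. The entries are values of the integral and are not simulated bandwidths.

\begin{table}[h]
\centering
\caption{Values of $\omega_*$ in $\mathrm s^{-1}$ for $K=1$ and $\phi=0$}\label{tab:values}
\begin{tabular}{lcc}
\hline
Actuator & $100$\,Hz & $1000$\,Hz\\
\hline
Known exactly & 100 & 1000\\
One lag in $[0.0295,\,0.118]$\,s & 63.5 & 527\\
One lag in $[0,\,0.118]$\,s & 43.7 & 168\\
Two lags in $[0.0295,\,0.118]$\,s & 41.2 & 280\\
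Two lags in $[0,\,0.118]$\,s & 21.6 & 40.5\\
\hline
\end{tabular}
\end{table}

\section{Conclusions and Future Directions}\label{sec:conc}
For integrator chains driven through uncertain lags, the integral \eqref{eq:law} combines the sampling period, the knowledge of the actuator, and the phase margin into one frequency. This frequency limits every admissible LTI controller. Under Assumption~\ref{as:phase}, it determines the order of the optimal tracking error and, for $\phi=0$, of the largest stabilizable nonlinearity.

The lower bounds do not cover time-varying controllers or controllers that identify the actuator online. They also do not cover several measurements along one chain, as in the horizontal loop of a multi-rotor, where both position and tilt are measured. We have not determined the optimal constants, the least controller order, or the effect of measurement noise.

\appendix

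\section{Proof of Lemma~\ref{lem:sampled} (Sampled Model)}\label{A:sampled}
We use the standard representation by exponential B-splines~\cite{UB}, written with random variables. Let $X_0,\dots,X_{n+m}$ be independent. Let $X_0,\dots,X_n$ be uniform on $[0,1]$. Let $X_{n+i}$ have density proportional to $\ee^{-t/\tau_i}$ on $[0,1]$, and put $z_i=\ee^{-1/\tau_i}$. If $\tau_i=0$, put $X_{n+i}=0$ and $z_i=0$. With the Laplace variable $\xi$ and $\lambda=\ee^{-\xi}$,
\[
\frac1\xi=\frac{\mathbb E\,\ee^{-\xi X_1}}{1-\lambda},\qquad
\frac1{1+\tau_i\xi}=\frac{1-z_i}{1-z_i\lambda}\,\mathbb E\,\ee^{-\xi X_{n+i}},\qquad
\frac{1-z_i}{1-z_i\lambda}=\frac{1+s/2}{1+s/p_i}.
\]
The hold has transform $\mathbb E\,\ee^{-\xi X_0}$. This gives \eqref{eq:v}, where $\Pi$ is the density of $X_0+\sum_{i=1}^mX_{n+i}$. Its integer translates sum to one because $X_0$ is uniform.

Likewise, $y(t)=\sum_l\bar v_l\bar\Pi(t-l)$, where $\bar v=(1-\lambda)^{-n}v$ and $\bar\Pi$ is the density of $X_0+X$ with $X=X_1+\dots+X_{n+m}$. Since $\bar\Pi(l)=\Pr(l-1\le X<l)$, we obtain \eqref{eq:P} with $B_\tau(\lambda)=\mathbb E\,\lambda^{\lfloor X\rfloor}$. Each summand of $X$ is less than $1/(n+m)$ with probability at least $1/(n+m)$. Hence $B_\tau(0)\ge3b_0$. The other properties are immediate.

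For the channel with a pole at $\gamma$, give $X_1$ the density $\gamma\ee^{\gamma t}/(\ee^\gamma-1)$ on $[0,1]$. This density is at least $1/3$, and
\[
\frac1{\xi-\gamma}=\frac{\ee^\gamma-1}{\gamma(1-\ee^\gamma\lambda)}\,\mathbb E\,\ee^{-\xi X_1}.
\]
The same computation applies. \hfill$\blacksquare$

\section{Proofs of Lemma~\ref{lem:gp} (Gain--Phase Inequality) and Lemma~\ref{lem:band} (Design Band)}\label{A:lemmas}
\emph{Lemma~\ref{lem:gp}.} Put $x=\omega\min(1,\nu)$, and let $x_i$ be the point of $[\up_i,p_i]$ nearest to $\omega$. The $i$-th factor of $R_\theta(j\omega)$ has modulus at most $\sqrt2\,x_i/\up_i$. It therefore suffices to show that $x_i\le4[x]_i$.

This is clear if $x_i\le2\up_i$. Otherwise $x_i=\min(\omega,p_i)$, and the argument of the $i$-th factor is
\[
\arctan\frac{p_i}{\omega}-\arctan\frac{\up_i}{\omega}\ge\frac{x_i-\up_i}{2\omega}\ge\frac{x_i}{4\omega}.
\]
All factors have nonnegative argument, and $x_i/(4\omega)\le1$. Hence $x\ge x_i/4$, and so $[x]_i\ge x_i/4$. \hfill$\blacksquare$

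\medskip
\noindent\emph{Lemma~\ref{lem:band}.} The points $\up_i$ and $\op_i$ divide $(0,1]$ into at most $2m+1$ intervals, on each of which $\psi$ is a constant times a power of $x$. Choose one on which $\int\psi\,dx/x\ge W/(2m+1)$. Let $\psi_{\max}$ be the maximum of $\psi$ there, $\kappa$ the absolute value of the exponent, and $T$ the logarithmic length of the interval. If $T=\infty$, then $\kappa=1$.

The subinterval on which $\psi\ge\psi_0:=\psi_{\max}/\ee$ has logarithmic length $2q:=\min(T,1/\kappa)$. Let $\Omega$ be its upper endpoint. The integral over the chosen interval is $\psi_{\max}\int_0^T\ee^{-\kappa t}dt\le2\ee q\psi_0$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:design} (Stability and Accuracy of the Design)}\label{A:design}
The channels are decoupled, so we take $r=1$. Fix $\theta$ and omit it from the notation. Put $M=FR$, so that $L=M\lambda B$. We keep the exact factor $U$ until Step~6. In Steps~1--4, the constants $c$ and $C$ do not depend on $\epsilon$ or $\epsilon_1$.

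By \eqref{eq:band}, $D\mu\le\Omega_1/D\le\Omega/D\le1/D$. On $\re s\ge0$ we have $|R|\ge1$, $|\lambda B|\le1$, and $|\lambda B-1|\le(n+m)|s|$. Hence
\begin{equation}\label{eq:lamB}
|\lambda B|\ge\tfrac12,\qquad|\arg\lambda B|\le2(n+m)|s|\qquad\text{for }|s|\le1/D .
\end{equation}

\emph{Step 1: the factor $Y$.} Define
\[
Q=1+\log\frac{\max(|s|,\Omega)}{\max(|s|,\Omega_1)}\in[1,1+q].
\]
For $\re s\ge0$ and $x>0$, we have $\max(|s|,x)\le|s+x|\le|s|+x$. Also, $1\le|s+3\Omega_1|/|s+\Omega_1|\le3$. These inequalities give $b-4+Q\le\re Y\le b+Q$. Since $|\im Y|\le\pi$,
\begin{equation}\label{eq:Y}
Q\le|Y|\le CQ,\qquad|\arg Y|\le\min(\delta/20,\pi/Q),\qquad|s\,dY/ds|\le4 .
\end{equation}
For $t=\omega/\Omega_1\in[0,1]$, we also have $\im Y(j\omega)\ge\arctan t-2\arctan(t/3)\ge0$.

\emph{Step 2: the loop gain.} On the half-disk $|s|\le D\mu$, $\re s\ge0$, we have $Q=1+q$, and so $|L|\ge c\,\epsilon_1^{-\alpha}(\mu/|s|)^{n+2}$. Fix $\epsilon_1$ so that
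\begin{equation}\label{eq:low}
|L(s)|\ge2(D\mu/|s|)^{n+2}\qquad\text{on this half-disk.}
\end{equation}
In the middle range $D\mu\le\omega\le\Omega/D$, Lemma~\ref{lem:gp} gives
\begin{equation}\label{eq:mid}
|L(j\omega)|\le C(\epsilon\psi_0Q/\omega)^\alpha\rho_0(x),\qquad x=\omega\min(1,\nu).
\end{equation}
For $\omega\ge\Omega/D$, we have $Q\le1+\log D$, and therefore
\[
|F|\le C(\epsilon\psi_0/\Omega)^\alpha\min(1,\Omega/\omega)^{m+1},\qquad
|R|\le6^m\rho_0(\Omega)\max(1,\omega/\Omega)^m .
\]
Since $\psi(\Omega)\ge\psi_0$, we have $\rho_0(\Omega)\le(\Omega/\psi_0)^\alpha$. For small enough $\epsilon$, it follows that
\begin{equation}\label{eq:high}
|L(j\omega)|\le|M(j\omega)|\le\tfrac14\min(1,\Omega/\omega)\qquad\text{for }\omega\ge\Omega/D .
\end{equation}

\emph{Step 3: the loop phase.} On $\{\re s\ge0,\ 0<|s|\le\Omega/D\}$, use the continuous argument of $L$ that vanishes for $s>0$. Since $\alpha\pi/2=\pi-\phi$, in the middle range we have
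\[
\arg L(j\omega)=-\pi+\phi+\alpha\arg Y+\nu+\varpi,
\]
where
\[
\varpi=\arctan\frac{A\mu}{\omega}-(n+3-\alpha)\arctan\frac\mu\omega+\arctan\frac{A\omega}{\Omega}-(m+2-\alpha)\arctan\frac\omega\Omega+\arg\lambda B .
\]
Using \eqref{eq:lamB}, $\Omega\le1$, and $t/2\le\arctan t\le t$ on $[0,1]$, we find $\mu/\omega\le\varpi\le3A/D=\delta/5$. By \eqref{eq:ptau}, $\nu\le\Theta+m\omega/2\le\Theta+\delta/5$.

We claim that $\alpha\arg Y+\nu\ge0$ whenever $|L(j\omega)|\ge1/2$. For $\omega\le\Omega_1$, both terms are nonnegative. Let $\omega>\Omega_1$. The number $\bar x=\max(x,\Omega_2)$ lies in the design band, so $\psi_0\rho_0(\bar x)^{1/\alpha}\le\bar x$. By \eqref{eq:mid}, $\omega\le C\epsilon Q\bar x$. Fix $\epsilon$ so that \eqref{eq:high} holds and this $C\epsilon$ is at most $1/(2\pi)$. By \eqref{eq:band}, $Q\Omega_2\le\Omega_1<\omega$, so $\bar x$ must equal $x$. Thus
\[
\nu\ge x/\omega\ge2\pi/Q\ge-\alpha\arg Y,
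\]
which proves the claim. Together with Assumption~\ref{as:phase}, this shows that in the middle range
\begin{equation}\label{eq:phase}
|L(j\omega)|\ge\tfrac12\quad\Longrightarrow\quad-\pi+\phi+\frac\mu\omega\le\arg L(j\omega)\le\pi-\phi-\frac\delta2 .
\end{equation}

\emph{Step 4: stability.} Let $|\beta|\le\phi$. By \eqref{eq:low}, $1+\ee^{j\beta}L$ has no zero in the half-disk. On the rest of the closed half-plane, including $\infty$, it is analytic. We compute its winding number along the boundary of that region.

On the imaginary axis with $|\omega|\ge D\mu$, it avoids $(-\infty,0]$ by \eqref{eq:high}, \eqref{eq:phase}, and conjugate symmetry. Its principal argument is therefore continuous there. On the arc $|s|=D\mu$, a continuous argument is
\[
\beta+\arg L+\operatorname{Arg}(1+\ee^{-j\beta}/L).
\]
At the ends of the arc, $|L|\ge2$ and $|\beta+\arg L|<\pi$, so the two arguments agree. The winding number is zero.

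Hence $\Delta_\beta=(1-\lambda)^{n+2}(1+\ee^{j\beta}L)$ has no zero in $|\lambda|\le1$; at $\lambda=1$ this follows from \eqref{eq:low}. The only poles of the plant and controller in that disk are at $\lambda=1$, with orders $n$ and $2$. Once $U$ is rational, this is the condition for exponential stability.

\emph{Step 5: frequency-response bounds.} The constants $\epsilon$ and $\epsilon_1$ are now fixed, and $c\,\omega_*\le\mu\le1$ by Lemma~\ref{lem:band}. Let $\lambda=\ee^{-j\vartheta}$ with $0<\vartheta<\pi$, so that $\omega=2\tan(\vartheta/2)$. Put $t=\vartheta/\mu$, and let a prime denote $d/d\vartheta$.

By \eqref{eq:phase}, $|1+L|\ge c\mu/\omega$ in the middle range. Combining this with \eqref{eq:low}, \eqref{eq:high}, and the identity $MS=(1-S)/(\lambda B)$ for $\omega\le\Omega/D$, we get
\begin{equation}\label{eq:S}
|S|\le C\min(t,t^{n+2}),\qquad|MS|\le C(1+t).
\end{equation}
In particular, on the unit circle,
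\begin{equation}\label{eq:sup}
|S/(1-\lambda)^i|\le C\mu^{-i}\quad(1\le i\le n),\qquad|MS|\le C/\mu .
\end{equation}
The product form of $M$ and \eqref{eq:Y} give $|\omega\,dM/d\omega|\le C|M|$. Using \eqref{eq:high} for $\omega\ge2$, we obtain $|M'|+|L'|\le C(1+|M|)/\vartheta$. Hence
\[
|SM'|+|SL'|\le C(1+t)/\vartheta,\qquad|S'|=|S^2L'|\le C|S|(1+t)/\vartheta .
\]
Put $T_1=S/(1-\lambda)^N$ and $T_2=MS$. Since $2\le N\le n+1$,
\[
|T_1|+\mu|T_1'|\le C\mu^{-N}\min(1,1/t),\qquad|T_2|+\mu|T_2'|\le C/\mu .
\]
For the last bound, use $T_2'=SM'-T_2SL'$ when $t\ge1$, and $T_2=(1-S)/(\lambda B)$ when $t\le1$.

For $T=\sum_lc_l\lambda^l$, the Cauchy--Schwarz inequality with weights $1+\mu^2l^2$ and Parseval's identity give the Carlson--Beurling estimate
\[
\|T\|_{\ell_1}:=\sum_l|c_l|\le C\mu^{-1/2}\big(\|T\|_2+\mu\|T'\|_2\big),
\]
where the norms on the right are taken on the circle. Therefore
\begin{equation}\label{eq:l1}
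\|T_1\|_{\ell_1}\le C\mu^{-N},\qquad\|T_2\|_{\ell_1}\le C\mu^{-3/2}\le C\mu^{-N}.
\end{equation}

\emph{Step 6: truncation.} The Taylor polynomials of $U$ are real and converge to $U$ in $C^1$ on the closed disk. By compactness, $|\Delta_\beta|$ is bounded away from zero uniformly in $\theta$, $\beta$, and $\lambda$. For high enough degree, $\Delta_\beta$ therefore remains free of zeros, and the controller is admissible. The functions in \eqref{eq:sup} and \eqref{eq:l1} have the form $(1-\lambda)^{n+2-i}/\Delta_0$ or $(1-\lambda)^{n+2}M/\Delta_0$. They converge in $C^1$ uniformly in $\theta$, so these bounds persist with $C$ doubled.

\emph{Step 7: the error in continuous time.} Write $\nabla=1-\lambda$, and extend all signals by zero to negative times. The samples of $w$ satisfy $|\nabla^Nw_l|\le1$. From $e=-Sw$, \eqref{eq:v}, and \eqref{eq:controller},
\begin{equation}\label{eq:ev}
e=-T_1\nabla^Nw,\qquad v=T_2\nabla^nw .
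\end{equation}
Since $N\le n+1$, \eqref{eq:l1} gives $|e_l|+|\nabla v_l|\le C\mu^{-N}$ for all $l$.

By \eqref{eq:v}, $a(t)$ is a convex combination of the $v_l$ with $t-m-1\le l\le t$. Thus $y^{(n)}=a$ varies by at most $C\mu^{-N}$ on any interval $[l,l+n]$. By Taylor's theorem, on this interval $y$ is within $C\mu^{-N}$ of a polynomial of degree at most $n$, and $w$ is within $C$ of one. Hence $e$ is within $C\mu^{-N}$ of such a polynomial. That polynomial is bounded by $C\mu^{-N}$ at the $n+1$ integers of the interval, and therefore on the whole interval. We conclude that $\sup_t|e(t)|\le C\mu^{-N}\le C\omega_*^{-N}$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:limit} (Bandwidth Limit)}\label{A:limit}
Give all channels the same parameter. About the plant, we use only \eqref{eq:ratio}, the properties of $B_\tau$, and the fact that $P_0$ vanishes at $s=2$.

As in~\cite{MP}, regard the eigenvalues of the rational matrix $L_0(s)$ as a single meromorphic function $\ell$ on a Riemann surface, possibly disconnected, with at most $r$ sheets over the $s$-plane. For $r=1$, simply $\ell=L_0$. The eigenvalues of $S_0$ are the values of $1/(1+\ell)$. By causality of $G_c$, $\ell=0$ over $s=2$.

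Put $c_0=b_0/(12(n+m))$, and let $0<\sigma\le c_0$. Suppose that $S_0(\sigma)$ has an eigenvalue of modulus less than $2/3$. Then $|\ell|>1/2$ at some point over $\sigma$. It suffices to show that $\sigma\le CW$.

\emph{Step 1: a domain and a path of plants.} Let
\[
\mathcal D=\{\re s\ge0,\ \sigma/2\le|s|\le2c_0\}\cup\{|\arg s|\le c_0,\ 2c_0\le|s|\le2\ee^{c_0}\}.
\]
We measure lengths and areas in the coordinate $\zeta=\log s$. The segment $[\sigma,2]$ has distance at least $c_0$ from $\partial\mathcal D$, and $|s|\le3$ on $\mathcal D$.

For $s\in\mathcal D$, the point $\lambda$ lies within Euclidean distance $6c_0$ of $[0,1]$. We have $B_\tau\ge b_0$ on $[0,1]$ and $|dB_\tau/d\lambda|\le n+m$ on the disk. Hence $\re B_\tau\ge b_0/2$ on $\mathcal D$. Since also $|B_\tau-1|\le(n+m)|s|$, it follows that $|\log B_\tau|\le C|s|$ there.

Admissibility makes $(I+\ee^{j\beta}L_\theta)^{-1}$ bounded on $\re s\ge0$. Its eigenvalues are then finite, so over $\mathcal D$,
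\begin{equation}\label{eq:omit}
\ee^{j\beta}\,\ell\,P_\theta/P_0\ne-1\qquad(\theta\in\mathcal A,\ |\beta|\le\phi).
\end{equation}

For $1\le g\le\rho_0(1)$, let $x(g)=\min\{x\ge0:\rho_0(x)\ge g\}$. Define $\theta(g)$ by $k=\min(g,K)$ and $p_i=[x(g)]_i$. This path is continuous, because each $[x]_i$ is constant wherever $\rho_0$ is. Since $k\prod_ip_i/\up_i=g$, \eqref{eq:ratio} gives
\begin{equation}\label{eq:path}
\frac{P_{\theta(g)}}{P_0}=g\,\frac{B_\tau}{B_{\ot}}\prod_{i=1}^m\frac{s+\up_i}{s+p_i}=g\,\ee^{\eta(g,s)},\qquad
|\eta(g,s)|\le\frac{m\,x(g)}{|s|}+C_1|s|,
\end{equation}
with $\eta$ continuous and $C_1\ge1$. Here we used $\big|\int_{\up_i}^{p_i}(s+x)^{-1}dx\big|\le x(g)/|s|$.

\emph{Step 2: the integral.} Put $\Gamma=\exp(2+3C_1)$, $J_0=3m\Gamma W$, and $J_1=\sigma/(2\Gamma)$. We may assume that $J_0<J_1$, since otherwise $\sigma\le CW$ already. For $\varrho>0$, let $\chi(\varrho)$ be the measure of
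\[
\{x\in[0,1]:\rho_0(x)<(\Gamma\varrho/J_0)^\alpha\}.
\]
The function $\chi$ is nondecreasing. Markov's inequality and Tonelli's theorem give
\begin{equation}\label{eq:tonelli}
\frac{\chi(\varrho)}{\varrho}\le\frac{\Gamma W}{J_0}=\frac1{3m},\qquad
\int_0^\infty\frac{\chi(\varrho)}{\varrho^2}\,d\varrho=\int_0^1\frac{\Gamma\,dx}{J_0\,\rho_0(x)^{1/\alpha}}=\frac1{3m}.
\end{equation}
Let $\eta_0(\varrho)=m\chi(\varrho)/\varrho+C_1\varrho$. Since $W\ge\rho_0(1)^{-1/\alpha}$, we have $(\Gamma|s|/J_0)^\alpha\le\rho_0(1)$ on $\mathcal D$. For $s\in\mathcal D$ and $1\le g\le(\Gamma|s|/J_0)^\alpha$, the plant $\theta(g)$ is therefore defined, $x(g)\le\chi(|s|)$, and
\begin{equation}\label{eq:eta}
|\eta(g,s)|\le\eta_0(|s|)<\log\Gamma .
\end{equation}

\emph{Step 3: phase variation on a level set.} Let $H=s^\alpha\ell$. For $J\in[J_0,J_1]$, let $\Sigma_J$ be the set of points over $\mathcal D$ where $|H|=J^\alpha$. We claim that along any path in $\Sigma_J$ with endpoints over $s_1$ and $s_2$, the change in the argument of $\ell$ satisfies
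\begin{equation}\label{eq:var}
|\Delta\arg\ell|\le\alpha\pi+\eta_0(|s_1|)+\eta_0(|s_2|).
\end{equation}
Suppose not, and orient the path so that the change is positive. The gaps of the set $[\pi-\phi,\pi+\phi]+2\pi\mathbb Z$ have length $\alpha\pi$. Hence this set contains a number $\vartheta$ with
\[
\arg\ell_{\rm start}+\eta_0(|s_1|)<\vartheta<\arg\ell_{\rm end}-\eta_0(|s_2|).
\]
For a point of the path and $t\in[-1,1]$, put $g=\Gamma^t/|\ell|=\Gamma^t(|s|/J)^\alpha$. Since $\alpha\ge1$ and $|s|\ge\Gamma J$, we have $1\le g\le(\Gamma|s|/J_0)^\alpha$. Consider the continuous function
\[
t\log\Gamma+\eta(g,s)+j(\arg\ell-\vartheta)
\]
of $t$ and the path parameter. By \eqref{eq:eta}, its real part has the sign of $t$ at $t=\pm1$. Its imaginary part is negative at the start of the path and positive at the end. By the Poincar\'e--Miranda theorem, it has a zero. There $\ell P_{\theta(g)}/P_0=\ee^{j\vartheta}$, which contradicts \eqref{eq:omit}. This proves \eqref{eq:var}.

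\emph{Step 4: a crossing arc.} For almost every $J$, the set $\Sigma_J$ avoids branch points, critical points of $H$, and points over $\sigma$ or over corners of $\mathcal D$. For almost every $J$, it is also transverse to the lifts of $\partial\mathcal D$ and $[\sigma,2]$. It is then a finite union of smooth closed curves and smooth arcs ending over $\partial\mathcal D$.

Orient these curves with $\{|H|>J^\alpha\}$ on the left. By the Cauchy--Riemann equations, $\arg H$ strictly decreases along them. There are no closed curves, because traversing one repeatedly would violate \eqref{eq:var}.

The number of sheets on which $|H|>J^\alpha$ is positive over $\sigma$ and zero over $2$. As $s$ increases along $[\sigma,2]$, this number drops where an arc crosses the segment upward and rises where an arc crosses downward. Hence some arc $\gamma_J$ has more upward than downward crossings. Its length is at least $c_0$. Let $V>0$ be the total decrease of $\arg H$ along it.

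Put $\eta_1(\varrho)=\eta_0(\varrho)+\sigma/\varrho$. We claim that $\gamma_J$ has a point, lying over some $s_J$, for which
\begin{equation}\label{eq:V}
V\le C\eta_1(|s_J|).
\end{equation}
Suppose first that $\gamma_J$ lies over $\sigma<|s|<c_0$. Then its endpoints lie over the imaginary axis, and all its crossings of the real axis lie over the segment. It therefore starts over the lower half of the imaginary axis and ends over the upper half. Thus $\Delta\arg s^\alpha=\alpha\pi$, and \eqref{eq:var} gives
\[
V=-\alpha\pi-\Delta\arg\ell\le\eta_0(|s_1|)+\eta_0(|s_2|).
\]
One of the endpoints satisfies \eqref{eq:V}. In the remaining case, $\gamma_J$ has a point with $|s|\le\sigma$ or $|s|\ge c_0$, where $\eta_1\ge c_0$. By \eqref{eq:eta} and \eqref{eq:var}, $V\le2\alpha\pi+2\log\Gamma$, so \eqref{eq:V} holds again.

\emph{Step 5: length and area.} Define the weight $\Xi(\varrho)=4\eta_1(2\varrho)$. Since $\varrho\,\eta_1(\varrho)$ is nondecreasing, $\Xi(\varrho)\ge\eta_1(|s_J|)$ whenever $1/2\le\varrho/|s_J|\le2$. Choose a subarc of $\gamma_J$ of length $c_0<\log2$ containing the point in \eqref{eq:V}. Integrating over this subarc shows that
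\[
\Big(\int_{\gamma_J}\sqrt{\Xi(|s|)}\,|d\zeta|\Big)^2\ge c_0^2\,\eta_1(|s_J|)\ge cV .
\]
Let $\Phi=|d\log H/d\zeta|$, so that $V=\int_{\gamma_J}\Phi\,|d\zeta|$. By the Cauchy--Schwarz inequality, the left side is at most $V\int_{\gamma_J}(\Xi/\Phi)|d\zeta|$. Hence $\int_{\Sigma_J}(\Xi/\Phi)|d\zeta|\ge c$ for almost every $J\in[J_0,J_1]$.

The gradient of $\log|H|$ has modulus $\Phi$. Integrating over the levels $\alpha\log J$ and using the coarea formula, we obtain
\[
c\,\alpha\log\frac{J_1}{J_0}\le r\pi\int_{\sigma/2}^3\Xi(\varrho)\frac{d\varrho}{\varrho}
=4r\pi\int_\sigma^6\eta_1(\varrho)\frac{d\varrho}{\varrho}\le4r\pi\Big(\frac13+6C_1+1\Big),
\]
where the last step uses \eqref{eq:tonelli}. Thus $J_1\le CJ_0$, which means $\sigma\le CW\le C\omega_*$. Any $C_0$ larger than this last constant proves the theorem. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main} (Optimal Tracking Accuracy)}\label{A:main}
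The upper bound is Theorem~\ref{thm:design}. For the lower bound, fix an admissible controller and use the slowest actuator in every channel. Let $E$ be the supremum of $|e(t)|$ over $t\ge0$ and over the signals $w=w_0t^N/N!$ with $|w_0|=1$. For $0<\lambda<1$,
\[
\Big|S_0w_0\sum_{l\ge0}\frac{l^N\lambda^l}{N!}\Big|=\Big|\sum_{l\ge0}e_l\lambda^l\Big|\le\frac{E}{1-\lambda},\qquad
\sum_{l\ge1}l^N\lambda^l\ge\sum_{l\ge1}\binom{l+N-1}{N}\lambda^l=\frac{\lambda}{(1-\lambda)^{N+1}} .
\]
At $s=\sigma\in(0,1]$, we have $\lambda\ge1/3$ and $1-\lambda\le\sigma$. In the induced matrix norm, therefore,
\begin{equation}\label{eq:ramp}
\|S_0(\sigma)\|\le3\,N!\,E\,\sigma^N .
\end{equation}
If $C_0\omega_*\le c_0$, take $\sigma=C_0\omega_*$. Theorem~\ref{thm:limit} bounds the left side below by $2/3$, so $E\ge c\,\omega_*^{-N}$.

If $C_0\omega_*>c_0$, note that $e_0=0$, so $u=0$ on $[0,1)$. Then $E\ge|e(1)|=1/N!\ge c\,\omega_*^{-N}$. \hfill$\blacksquare$

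\section{Proof of Theorem~\ref{thm:nonlinear} (Largest Stabilizable Nonlinearity)}\label{A:nonlinear}
\emph{Sufficiency.} Use the controller of Theorem~\ref{thm:design}. First treat $f$ as an external signal in $L_2$, with zero initial state. The output is then the error $e$ of the linear loop with $w^{(n)}=-f$. Each $\nabla^nw_l$ is a weighted average of $-f$ over $[l-n,l]$, so $\|\nabla^nw\|_{\ell_2}\le C\|f\|_2$. By \eqref{eq:v}, \eqref{eq:sup}, and \eqref{eq:ev},
\[
\|\nabla^ie\|_{\ell_2}\le C\mu^{i-n}\|f\|_2\quad(0\le i<n),\qquad
\|e^{(n)}\|_2\le\|a\|_2+\|f\|_2\le C\mu^{-1}\|f\|_2 .
\]
Since $\nabla^ie_l$ is an average of $e^{(i)}$ over $[l-i,l]$, for $t\in[l,l+1]$ we have
\[
|e^{(i)}(t)-\nabla^ie_l|\le\int_{l-i}^{l+1}|e^{(i+1)}(t')|\,dt' .
\]
Hence $\|e^{(i)}\|_2\le\|\nabla^ie\|_{\ell_2}+C\|e^{(i+1)}\|_2$. Because $\mu\le1$, descending induction gives $\|e^{(i)}\|_2\le C\mu^{i-n}\|f\|_2$ for $0\le i<n$. By causality, these bounds also hold on each interval $[0,T]$.

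Solutions of the nonlinear loop exist for all time, by the linear growth bound in \eqref{eq:nl}. Each is the sum of the exponentially decaying free response and the response to the signal $f(t,y(t),\dots,y^{(n-1)}(t))$. If $z_0$ is the initial state, then
\[
\|f\|_{L_2[0,T]}\le C'|z_0|+C\sum_{i=0}^{n-1}(\Lambda/\mu)^{n-i}\,\|f\|_{L_2[0,T]},
\]
where $C'$ may depend on the closed loop. For $\Lambda\le c\mu$, the coefficient of the last norm is at most $1/2$, so $\|f\|_2\le2C'|z_0|$. The state of an exponentially stable linear loop driven by this input is bounded by a multiple of $|z_0|$ and tends to zero. Thus $\Lambda_*\ge c\mu\ge c\,\omega_*$.

\emph{Necessity.} Put $\gamma=2C_0\omega_*$, and suppose first that $\gamma\le c_0$. If a controller handles a rate $\Lambda\ge\gamma$, then it stabilizes $y^{(n)}=\gamma y^{(n-1)}+a$ for all parameters. By the last part of Lemma~\ref{lem:sampled}, Appendix~\ref{A:limit} applies to this family with the same constants. It shows that $S_0(\sigma)\ne0$ at
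\[
\sigma=2\tanh(\gamma/2)\in[\gamma/2,\gamma]\subset[C_0\omega_*,c_0].
\]
But the scalar function $P_0$ has a pole at $\sigma$, while stability makes $S_0P_0$ analytic there. Hence $S_0(\sigma)=0$, a contradiction. So $\Lambda_*\le2C_0\omega_*$.

Suppose now that $\gamma>c_0$. If $\Lambda\ge2\pi$, then $f=-4\pi^2y^{(n-2)}$ satisfies \eqref{eq:nl}. For any LTI controller, $y=\sin2\pi t$ in each channel, with $u=a=0$ and zero controller state, is then a solution, because all samples vanish. It does not converge to zero. Hence $\Lambda_*\le2\pi\le(4\pi C_0/c_0)\,\omega_*$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:sharp} (Sharpness of the Full Turn)}\label{A:sharp}
We return to the original unit of time, and let constants depend on the fixed intervals. Since $\rho\asymp K=h^{-4}$, we have $\omega_*\asymp h$. Suppose that along a sequence $h\to0$ there are admissible controllers with $E(G_c)\le Ch^{-N}$. By \eqref{eq:ramp}, $|S_0(\sigma_0)|\le1/2$ at a point $\sigma_0=ch$.

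As in the gain margin problem~\cite{Tan}, consider
\[
Z=\frac{1+KL_0}{1+L_0}=K-(K-1)S_0 .
\]
This function is analytic on the closed half-plane. It omits $(-\infty,0]$, because $Z=-t$ with $t\ge0$ would give $1+kL_0=0$ for $k=(K+t)/(1+t)\in[1,K]$. Hence $\sqrt Z$ has positive real part and is real for $s>0$. By Harnack's inequality, $\sigma\sqrt{Z(\sigma)}$ is nondecreasing in $\sigma>0$. Since $Z(\sigma_0)\ge K/2$ and $Z(2/h)=1$, we obtain $c/h\le\sqrt{Z(1)}\le2/h$ for small $h$.

The imaginary part of $\log Z$ is bounded by $\pi$. Parseval's identity for conjugate functions gives
\[
\int_{-\infty}^\infty\Big(\log\frac{|Z(j\omega)|}{Z(1)}\Big)^2\frac{d\omega}{\pi(1+\omega^2)}\le\pi^2 .
\]
Fix a compact interval $I$ of positive length on which the phase spread exceeds $2\pi$. By the last bound, some $\omega\in I$ has $|Z(j\omega)|\asymp h^{-2}$. At this frequency, $|L_0|=|Z-1|/|K-Z|\asymp h^2$.

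By Lemma~\ref{lem:sampled} and \eqref{eq:ptau}, as $h\to0$,
\[
\frac{P_{(1,\tau)}}{P_0}(j\omega)\to\prod_{i=1}^m\frac{1+j\omega\ot_i}{1+j\omega\tau_i}
\]
uniformly in $\omega\in I$ and $\tau$. For small $h$, this ratio has modulus $\asymp1$, and its argument changes by more than $2\pi$ as $\tau$ moves from $\ot$ to $\ut$. For some $\tau$, the number $L_{(1,\tau)}(j\omega)$ is therefore negative and has modulus $\asymp h^2$. A gain $k\asymp h^{-2}$, which lies in $[1,K]$ for small $h$, then gives $L_{(k,\tau)}(j\omega)=-1$. This contradicts admissibility. \hfill$\blacksquare$

\end{document}
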